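\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\def\Proof{\noindent{\bf Proof.}\quad}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Geodesics in the dendrogram space with leaf edges: non-uniqueness, NP-hardness and a constant-factor approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geodesic distance proposed by Kobayashi and Orita for permutation tests of dendrograms is examined. Their definition counts the leaf edges, whereas their argument for the uniqueness and computability of geodesics uses only the inner edges. We give the leaf edges a fixed weight $\omega>0$, so that $\omega=1$ is their definition, and let $p$ be the number of leaves. First, we prove that all geodesics are unique only if $p\le3$, or $p=4$ and $\omega\le0.3636\ldots$, and that these conditions suffice. Next, we show that the tree-space distance underestimates the geodesic distance by a factor of order $\sqrt p$ in the worst case, and we give a polynomial-time formula that is accurate within a factor depending only on $\omega$. Finally, for rational $\omega>0$ and every $\kappa>0$, approximating the geodesic distance within a factor $1+p^{-\kappa}$ is proved to be NP-hard.
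\end{abstract}

\section{Introductory Remarks}
A dendrogram records a hierarchical clustering as a rooted tree whose leaves all lie at the same depth. To test whether two groups of people share the same dendrogram of words, Kobayashi and Orita \cite{KO} proposed the following distance. List the lengths of all edges as a Euclidean vector, and take the length of a shortest path that consists of dendrograms only. They state that the resulting space is CAT(0), that its geodesics are those of the tree space of \cite{BHV}, and hence that the polynomial-time algorithm of \cite{OP} computes the distance. Their proof, however, works in the coordinates of the inner edges alone. The omitted coordinates already matter for three leaves.

\begin{example}[Three leaves]\rm
Take the dendrogram of height one in which leaves $1,2$ merge at height zero, and the one in which leaves $1,3$ do so. Their distance in tree space is $\sqrt6$. The midpoint there is a star with leaf edges $0,\frac12,\frac12$, which is not a dendrogram. A path of dendrograms must visit the star with leaf edges $1,1,1$, and the shortest such path has length $2\sqrt3$.
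\end{example}

Our purpose is to find how much of the uniqueness and the computability can be recovered by any argument. We give the leaf edges a weight $\omega\ge0$. The definition in \cite[section 5]{KO} has $\omega=1$, and the proof in \cite[section 6]{KO} has $\omega=0$.

In section \ref{sec:space}, we express the metric through the heights of the vertices. In section \ref{sec:cat}, we find all pairs $(p,\omega)$ for which geodesics are unique.

In section \ref{sec:approx}, we approximate the distance within a constant factor for each fixed $\omega>0$. We also show that the factor $\sqrt2$ in \cite[Lemma 5.1]{KO} has to be replaced by one of order $\sqrt p$.

In section \ref{sec:hard}, we prove the main lower bound: for each fixed rational $\omega>0$, computing the distance is NP-hard, even with an inverse polynomial relative error. Unless P${}={}$NP, zero is therefore the only rational weight for which the distance can be computed in polynomial time.

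Three lines of earlier work are close to ours. First, the case $\omega=0$ is well understood. Dendrograms then form a convex subset of tree space, as is also proved by Lin, Sturmfels, Tang and Yoshida \cite[Corollary 11]{LSTY}. The factor $\sqrt2$ for tree space is due to \cite{AGPS}.

Second, Gavryushkin and Drummond \cite{GD} discuss the difficulties of placing ultrametric trees in tree space. They introduce t-space, whose coordinates are the vertex heights, and show that it is not CAT(0). A discrete relative of its distance is computable in polynomial time \cite{CG}, but we know of no earlier constant-factor approximation for t-space itself. Section \ref{sec:approx} gives one with factor 4.

Third, shortest paths among polyhedral obstacles are NP-hard to find \cite{CR}. In that problem the input describes the space. Here the space is determined by $p$, and the instance has to be encoded in the two end points.

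\section{Dendrogram space with weighted leaf edges}
\label{sec:space}

A rooted tree with leaves $1,\dots,p$ is a vector $W=(w_A)$, indexed by the nonempty proper subsets of the leaves. Here $w_A\ge0$ is the length of the edge that has exactly the leaves of $A$ below it. Any two sets in the support of $W$ must be nested or disjoint. The tree is a {\it dendrogram} if $\sum_{A\ni i}w_A=1$ for every leaf $i$. Put
$$\|W\|_\omega^2=\sum_{|A|\ge2}w_A^2+\omega\sum_{i=1}^p w_{\{i\}}^2 .$$
Let $d^{\rm tree}_\omega$ be the length, in this norm, of a shortest path through trees. Let $d_\omega$ be the length of a shortest path through dendrograms. The dendrograms with the distance $d_\omega$ form the {\it dendrogram space}.

Each binary topology gives a convex polytope of dendrograms, called a {\it cell}. Since there are finitely many cells, shortest paths exist and are piecewise linear. All paths below are piecewise linear, with each piece in one topology. The {\it energy} of a path on $[0,1]$ is $\int_0^1\|\dot W\|_\omega^2\,dt$, and $d_\omega^2$ is the least energy of a path between the given points.

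Let $h_v$ be the height of an inner vertex $v$ above the leaves. The root has the constant height 1. In a cell, the squared speed of a path is
\begin{equation}\label{eq:Q}
Q=\sum_{\text{inner edges }vv'}(\dot h_v-\dot h_{v'})^2+\omega\sum_{\text{leaves }i}\dot h_{\,\text{parent of }i}^{\,2}.
\end{equation}
This is the energy of an electrical network with potentials $\dot h_v$, in which the root and the leaves are grounded \cite{DS}.

\begin{lemma}\label{lem:heights}
In every cell,
$$(\sqrt2-1)^2\min(1,\omega)\sum_v\dot h_v^2\le Q\le(\sqrt2+1)^2\max(1,\omega)\sum_v\dot h_v^2 .$$
\end{lemma}
\Proof
It suffices to treat $\omega=1$, where $Q=3\sum_v\dot h_v^2-2\sum_{vv'}\dot h_v\dot h_{v'}$. For a parent $v$ and its child $v'$, use $2|\dot h_v\dot h_{v'}|\le\dot h_v^2/\sqrt2+\sqrt2\,\dot h_{v'}^2$. A vertex has two children and at most one parent, so the cross terms total at most $2\sqrt2\sum_v\dot h_v^2$ in absolute value.\qed

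\section{Range of the CAT(0) property}
\label{sec:cat}

We use three facts from \cite[II.5.4, II.5.6, II.3.14]{BH}.
\begin{itemize}
\item[(F1)] A finite connected Euclidean polyhedral complex is CAT(0) if and only if any two of its points are joined by a unique geodesic.
\item[(F2)] If it is two-dimensional and simply connected, it is CAT(0) if and only if every cycle in the link of every vertex has length at least $2\pi$.
\item[(F3)] The Euclidean cone over a finite metric graph with a cycle shorter than $2\pi$ is not CAT(0).
\end{itemize}

\begin{theorem}\label{thm:cat}
Let $\omega>0$, and let $\omega_0=0.3636\ldots$ be the positive root of $16\omega^2=(2-\sqrt2)(1+2\omega)(1+3\omega)$. The dendrogram space is CAT(0) if $p\le3$, or if $p=4$ and $\omega\le\omega_0$. In all other cases, some two dendrograms are joined by more than one geodesic.
\end{theorem}
\Proof
By (F1), we only have to decide when the space is CAT(0). For $p\le3$ it is a point or a tripod.

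For $p=4$, it consists of twelve triangles and three squares around the star tree, and it is contractible. The link of the star tree is the Petersen graph on the sets $A$ of sizes two and three. The links of the other vertices have no cycles. Lengthening the edge $A$ shortens the leaf edges in $A$ by the same amount, so the directions of $A$ and $B$ have inner product $1_{A=B}+\omega|A\cap B|$. Thus an edge of the link between disjoint sets has length $\pi/2$, and an edge between nested sets has length $\vartheta<\pi/2$, where
$$\cos\vartheta=\frac{2\omega}{\sqrt{(1+2\omega)(1+3\omega)}}.$$
The edges between nested sets form a bipartite graph, and the other three edges form a matching within one side. Hence every 5-cycle contains exactly one of these three, and has length $4\vartheta+\pi/2$. All other cycles have length at least $6\vartheta$. By (F2), the space is CAT(0) if and only if $\vartheta\ge3\pi/8$, that is, $\omega\le\omega_0$.

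For $p\ge5$, take the cell in which $\{1,\dots,j+1\}$ is a cluster of height $h_j$ for each $j$, with $h_{p-1}=1$. We claim that its walls $h_1=h_2$ and $h_3=h_4$ meet at an acute angle. The inward normal $\varphi$ of the first wall is defined by $Q(\varphi,v)=v_2-v_1$ for all $v$, where $Q(\cdot,\cdot)$ is the bilinear form of (\ref{eq:Q}). This means that $\varphi_{p-1}=0$ and
\begin{gather*}
(1+2\omega)\varphi_1-\varphi_2=-1,\qquad(2+\omega)\varphi_2-\varphi_1-\varphi_3=1,\\
(2+\omega)\varphi_j=\varphi_{j-1}+\varphi_{j+1}\qquad(3\le j\le p-2).
\end{gather*}
The second line gives $\varphi_j=\lambda a_j$ for $j\ge2$, with $a_2>a_3>\dots>a_{p-1}=0$. Eliminating $\varphi_1$ from the first line gives
$$\lambda\Bigl\{\Bigl(2+\omega-\frac1{1+2\omega}\Bigr)a_2-a_3\Bigr\}=\frac{2\omega}{1+2\omega},$$
so $\lambda>0$. The two inward normals therefore have inner product $\varphi_4-\varphi_3<0$, which proves the claim.

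The transpositions $(2\,3)$ and $(4\,5)$ of the leaves fix the intersection of the two walls. They produce a cycle of four congruent cells around it, with total angle less than $2\pi$. Near a relative interior point of this intersection, the space is the product of $\mathbb R^{p-4}$ and the cone over the graph of dihedral angles. Balls in a CAT(0) space are convex, so (F3) shows that the space is not CAT(0).\qed

\section{Approximation of the geodesic distance}
\label{sec:approx}

\subsection{A distance computed from partitions}

By an {\it ultrametric} we mean a real function $u$ on unordered pairs of distinct leaves with $u(i,k)\le\max\{u(i,j),u(j,k)\}$. Negative values are allowed. A dendrogram is identified with the ultrametric that gives the height at which two leaves merge. Dendrograms are then exactly the nonnegative ultrametrics with maximum 1.

The {\it height length} of a path of ultrametrics is $\int(\sum_v\dot h_v^2)^{1/2}dt$, where $v$ runs over the $p-1$ inner vertices of a binary topology. The t-space of \cite{GD} consists of nonnegative ultrametrics, and its distance $d_{\rm t}$ is the least height length of a path.

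For any real function $a$ on pairs, let $\pi_y(a)$ be the partition into the components of the graph $\{ij:a(i,j)\le y\}$. Single linkage returns the ultrametric $\SL(a)$ that has these partitions. Its vertex heights are the edge weights of a minimum spanning tree of $a$ \cite{GR}.

Write $|\pi|$ for the number of blocks of a partition, and $\pi\vee\pi'$ for the finest common coarsening of two partitions. Put $\mu(\pi,\pi')=|\pi|-|\pi\vee\pi'|$. For nonnegative ultrametrics, define
\begin{gather*}
\Phi_{u,u'}(s)=\int_{\mathbb R}\mu\bigl(\pi_y(u),\pi_{y-s}(u')\bigr)\,dy,\qquad
\rho(u,u')^2=2\int_0^\infty\Phi_{u,u'}(s)\,ds,\\
\Delta(u,u')^2=\rho(u,u')^2+\rho(u',u)^2 .
\end{gather*}
Each ultrametric has at most $p$ different partitions, so $\Delta^2$ is computable in polynomial time.

If a partition is identified with the span of the differences of unit vectors within its blocks, then $\Delta$ is the usual distance between two weighted flags in a building. The idea of placing complexes of partitions in buildings is from \cite{BM,HKS}. We need no building theory below, and our contribution is the upper bound.

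\begin{theorem}\label{thm:approx}
(1) In t-space, $\Delta\le d_{\rm t}\le4\Delta$.

(2) In the dendrogram space with $\omega>0$,
$$(\sqrt2-1)\min(1,\sqrt\omega)\,\Delta\le d_\omega\le47\max(1,\sqrt\omega)\,\Delta .$$
\end{theorem}

The short path is built from the following lemma.

\begin{lemma}\label{lem:lower}
For nonnegative ultrametrics $u,u'$, there are $b_1,\dots,b_p\ge0$ with $\sum_ib_i^2\le2\rho(u,u')^2$ such that $\beta(i,j)=\min(b_i,b_j)$ satisfies $\SL(u-\beta)\le u'$. Moreover, $\rho(u,u')\le\Phi_{u,u'}(0)$.
\end{lemma}
\Proof
Let $e_1,\dots,e_{p-1}$ be a minimum spanning tree of $u'$, with weights $y_1\le\dots\le y_{p-1}$. Let $\bar y_k$ be the least $y$ for which $\pi_y(u)$ together with $e_1,\dots,e_{k-1}$ connects the ends of $e_k$. Put $s_k=\max(\bar y_k-y_k,0)$. Adding the edges one at a time shows that
$$\mu\bigl(\pi_y(u),\pi_{y'}(u')\bigr)=\#\{k:y_k\le y',\ \bar y_k>y\}.$$
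Hence $\rho(u,u')^2=\sum_ks_k^2$ and $\Phi_{u,u'}(0)=\sum_ks_k$, which gives the last assertion. Put $b_i=\max\{s_k:i\in e_k\}$. Then $\sum_ib_i^2\le2\sum_ks_k^2$.

It remains to show that the ends of each $e_k$ lie in one block of $\pi_{y_k}(u-\beta)$. We use induction on $k$. Let $y=y_k+s_k\ge\bar y_k$. The ends of $e_k$ are joined by a path of pairs with $u\le y$ and of edges $e_l$ with $l<k$. An edge $e_l$ with $\bar y_l\le y$ can be replaced by such pairs and earlier edges. We may therefore assume that every $e_l$ on the path has $\bar y_l>y$, and so $s_l>s_k$.

Since $u$ is an ultrametric, consecutive pairs with $u\le y$ can be merged into one. Each remaining pair then has its ends on $e_k$ or on the edges $e_l$ of the path. It follows that $\beta\ge s_k$, and hence $u-\beta\le y_k$, on each of these pairs. The ends of each $e_l$ are connected at level $y_l\le y_k$ by induction.\qed

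\noindent{\bf Proof of Theorem \ref{thm:approx}.}\quad
We begin with the lower bounds. The number $\mu(\pi,\pi')$ is the least number of pairs that must be added to $\pi$ in order to connect every block of $\pi'$. Thus $\mu$ satisfies the triangle inequality, and for $0<\lambda<1$,
$$\Phi_{u,u''}(s)\le\Phi_{u,u'}(\lambda s)+\Phi_{u',u''}((1-\lambda)s).$$
Integration gives $\rho(u,u'')^2\le\rho(u,u')^2/\lambda+\rho(u',u'')^2/(1-\lambda)$. Optimizing over $\lambda$ proves the triangle inequality for $\rho$, and hence for $\Delta$.

Suppose that $u,u'$ share a binary topology, with heights $h_v,h'_v$. For each inner vertex $v$, choose a pair of leaves whose lowest common ancestor is $v$. These pairs form a spanning tree, and those with $h_v\le y$ generate $\pi_y(u)$. Therefore $\mu(\pi_y(u),\pi_{y'}(u'))=\#\{v:h'_v\le y',\ h_v>y\}$, and $\Delta^2=\sum_v(h_v-h'_v)^2$. Summing over linear pieces, we see that every path has height length at least $\Delta$. With Lemma \ref{lem:heights}, this proves both lower bounds.

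For the upper bounds, take $\beta$ from Lemma \ref{lem:lower}. Follow $\SL(u-t\beta)$ as $t$ goes from 0 to 1, and then $\SL(\min(u-t\beta,u'))$ as $t$ returns to 0. The two parts agree at $t=1$ by the lemma. On each linear piece, the heights are the weights of a fixed spanning tree. Root this spanning tree and charge each edge to its end farther from the root. This shows that $\sum_v\dot h_v^2\le\sum_ib_i^2$.

We have thus joined $u$ to $\SL(\min(u,u'))$ with height length at most $2\sqrt2\rho(u,u')$. Doing the same from $u'$ gives a path $\Gamma$ from $u$ to $u'$ of height length
$$L\le2\sqrt2\{\rho(u,u')+\rho(u',u)\}\le4\Delta.$$
Replacing negative heights by zero proves (1).

For (2), we also have to keep the root at height 1. All ultrametrics on $\Gamma$ are at most 1. For a nonempty proper set $S$ of leaves, let $\chi_S$ be 1 on the pairs separated by $S$, and 0 on the others. The map $P_S(v)=\max(v,\chi_S)$ sends ultrametrics $v\le1$ to dendrograms. The heights of $P_S(v)$ below the root are the positive parts of the heights of the restrictions of $v$ to $S$ and to its complement. Each vertex of $v$ occurs at most once in each restriction. Hence $P_S$ multiplies height lengths by at most $\sqrt2$.

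Choose $S,S'$ with $\chi_S\le u$ and $\chi_{S'}\le u'$. The path $P_S\Gamma$ leads from $u$ to $P_S(u')$. Its reverse, followed by $\Gamma$, leads from $P_S(u')$ to $u'$. Apply $P_{S'}$ to this second path, which leaves both of its ends fixed. Together, the two paths join $u$ to $u'$ through dendrograms, with height length at most $\sqrt2L+\sqrt2(\sqrt2+1)L$. Lemma \ref{lem:heights} and $8(\sqrt2+1)^2<47$ complete the proof.\qed

\subsection{Comparison with the tree space}

\begin{theorem}\label{thm:gap}
For each $\omega>0$ there are $c,C>0$ such that, for all $p\ge4$,
$$c\sqrt p\le\sup\frac{d_\omega(W,W')}{d^{\rm tree}_\omega(W,W')}\le\sup\frac{d_\omega(W,W')}{\|W-W'\|_\omega}\le C\sqrt p,$$
where the suprema are over distinct dendrograms with $p$ leaves.
\end{theorem}
\Proof
Let $k=\lfloor p/2\rfloor-1$. Let $W$ have the inner edges $\{a_0,\dots,a_j\}$ and $\{b_0,\dots,b_j\}$ for $1\le j\le k$, each of length $1/k$. If $p$ is odd, attach the remaining leaf to the root. Obtain $W'$ by exchanging $a_0$ and $b_0$. The leaf edges of $W$ and $W'$ agree, so contracting and regrowing the inner edges gives $d^{\rm tree}_\omega\le2\sqrt{2/k}$. On the other hand, $u(a_0,a_1)$ has to move from 0 to 1, so every path of dendrograms has height length at least 1. Lemma \ref{lem:heights} gives the first inequality. The second holds because a path is at least as long as its chord.

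For the third, put $D=\sum_A|w_A-w'_A|$. By Lemma \ref{lem:lower},
$$\Delta\le\int_0^1\bigl(|\pi_y(u)|+|\pi_y(u')|-2|\pi_y(u)\vee\pi_y(u')|\bigr)\,dy .$$
The integrand is at most the number of sets that are blocks of exactly one of the two partitions. A set $A$ is a block of $\pi_y(u)$ during an interval $[h_A,h_A+w_A)$. Call $A$ {\it common} if it is a singleton or $w_Aw'_A>0$. Then $\Delta\le D+2\Sigma$, where $\Sigma$ is the sum of $|h_A-h'_A|$ over the common sets. Singletons contribute nothing to $\Sigma$.

Any other common set $A$ has at least two maximal common proper subsets, say $A_1$ and $A_2$. Let $D_A$ be the sum of $|w_B-w'_B|$ over the sets $B$ for which $A$ is the smallest common proper superset. Since $h_A-h_{A_j}=\sum_{A_j\subseteq B\subsetneq A}w_B$, and likewise for $W'$,
$$|h_A-h'_A|\le\tfrac12|h_{A_1}-h'_{A_1}|+\tfrac12|h_{A_2}-h'_{A_2}|+D_A .$$
Summation gives $\Sigma\le\Sigma/2+D$, and hence $\Delta\le5D$. The vector $W-W'$ has fewer than $3p$ nonzero entries. The Cauchy--Schwarz inequality and Theorem \ref{thm:approx} finish the proof.\qed

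\section{NP-hardness of the geodesic distance}
\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix a rational $\omega>0$ and any $\kappa>0$. Given two dendrograms with $p$ leaves and rational edge lengths, it is NP-hard to approximate their distance $d_\omega$ within a factor $1+p^{-\kappa}$.
\end{theorem}

We reduce from 3-colorability, which is NP-complete \cite{GJS}. The two end points differ by many forced changes of topology near the leaves. Through (\ref{eq:Q}), these changes pull on the vertices above them. A vertex with three children responds by opening an edge in one of three ways, and closing it again at the end. That choice is a color.

Let $G$ be a simple graph on $\{1,\dots,n\}$ with $m$ edges. By adding isolated vertices, we assume that $n$ is a power of two and is sufficiently large in terms of $\omega$. Let $K$ be the least power of two with $K\ge6m+2$, and put
$$N=3nK,\qquad\epsilon=N^{-5}.$$
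Throughout this section, $c$ and $C$ denote positive constants that depend only on $\omega$. We use dendrograms of a large fixed height, and divide all lengths by that height at the end.

\subsection{The skeleton}

The {\it skeleton} is the rooted tree built from the following parts. The integer $R$ is chosen in Lemma \ref{lem:relax}.
\begin{itemize}
\item A {\it driver} is a vertex whose children are three leaves.
\item A {\it damped driver} is obtained from a driver by repeating the following step $R$ times: add a new top vertex whose children are the old top and a new leaf.
\item A {\it source} is a perfect binary tree whose $K$ ends are the tops of damped drivers.
\item A {\it selector} is a vertex whose children are the tops of three sources.
\item The {\it bus} is a perfect binary tree whose $n$ ends are selectors.
\item The root has two children: the top of the bus, and the top of a {\it spare} binary tree, which serves only to increase $p$.
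\end{itemize}
The $N$ drivers are indexed by $a=(i,r,k)$, meaning the $k$th driver of source $r\in\{1,2,3\}$ of selector $i$.

Call a dendrogram {\it regular} if every edge of the skeleton has positive length in it. Its only other possible edges are one {\it short edge} at each driver and each selector, lying above two of the three children. Denote their lengths by $x_a\ge0$ and $z_i\ge0$, respectively.

A cell that refines the skeleton has a {\it type} $\sigma\in\{1,2,3\}^n$, where $\sigma_i$ is the source that does not lie below the short edge of selector $i$. The choices at the drivers only rename leaves, so the form (\ref{eq:Q}) depends only on the type. For given $\dot x$, there is a unique velocity that minimizes $Q$. It is linear in $\dot x$, and we call it the {\it relaxed velocity}.

We compute with the parallel and series laws
\begin{gather}
\gamma(v-s)^2+\gamma'(v-s')^2=(\gamma+\gamma')\Bigl(v-\frac{\gamma s+\gamma's'}{\gamma+\gamma'}\Bigr)^2+\frac{\gamma\gamma'}{\gamma+\gamma'}(s-s')^2,\label{eq:par}\\
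\min_{v'}\bigl\{(v-v')^2+\gamma(v'-s)^2\bigr\}=\frac{\gamma}{1+\gamma}(v-s)^2.\label{eq:ser}
\end{gather}

\begin{lemma}\label{lem:relax}
For a suitable $R=O(\log N)$, there are numbers $\alpha\in[1,C]$ and $\delta\in[cN^{-32},N^{-32}]$, quadratic forms $q_\sigma$ on $\mathbb R^N$, and linear maps $Y_\sigma:\mathbb R^N\to\mathbb R^n$ such that $|Y_\sigma\xi|^2\le q_\sigma(\xi)\le|\xi|^2$ and, in a cell of type $\sigma$,
\begin{equation}\label{eq:relax}
Q\ge\alpha|\dot x|^2+\delta^2q_\sigma(\dot x)+|\dot z-\delta Y_\sigma\dot x|^2 .
\end{equation}
The relaxed velocity has $\dot z=\delta Y_\sigma\dot x$ and gives equality.
\end{lemma}
\Proof
Suppose that the upper vertex of driver $a$ has velocity $v$. The edges below it contribute
$$\dot x_a^2+\omega v^2+2\omega(v-\dot x_a)^2=(1+\tfrac23\omega)\dot x_a^2+3\omega(v-\tfrac23\dot x_a)^2 .$$
Now apply (\ref{eq:ser}) and (\ref{eq:par}) alternately while moving upwards. After each use of (\ref{eq:ser}), the coefficient of the last square lies in $[\omega/(1+\omega),1]$. Each new leaf therefore multiplies the coefficient of $\dot x_a$ inside that square by a number in $[1/(2+\omega),1/(1+\omega)]$. The terms added to the coefficient of $\dot x_a^2$ are nonnegative and decay geometrically.

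Hence the least contribution of a damped driver, including the edge to a parent of velocity $v$, is
$$\alpha\dot x_a^2+\gamma_0(v-\delta\dot x_a)^2,\qquad1\le\alpha\le C,\quad c\le\gamma_0\le1 .$$
We take the least $R$ for which $\delta\le N^{-32}$.

Remove the damped drivers and the spare tree, and define on the remaining tree
$$q_\sigma(\xi)=\min_\varphi\Bigl\{\sum_{vv'}(\varphi_v-\varphi_{v'})^2+\gamma_0\sum_a(\varphi_{v(a)}-\xi_a)^2\Bigr\}.$$
Here $\varphi$ vanishes at the root, and $v(a)$ is the parent of damped driver $a$. For the minimizer $\varphi$, let $(Y_\sigma\xi)_i$ be its value at the upper end of the short edge of selector $i$ minus its value at the lower end. Then $|Y_\sigma\xi|^2\le q_\sigma(\xi)$, and the choice $\varphi=0$ gives $q_\sigma(\xi)\le|\xi|^2$.

The relaxed velocity is zero on the spare tree and equals $\delta\varphi$ on the remaining tree, with $\xi=\dot x$. It is $Q$-orthogonal to every velocity with $\dot x=0$. Since $Q\ge|\dot z|^2$ for every velocity, Pythagoras' theorem gives (\ref{eq:relax}).\qed

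\begin{lemma}\label{lem:network}
There are numbers $\eta\in\mathbb R$, $\theta\ge c$ and $\zeta\ge c/n$, and a symmetric matrix $\Lambda$ with $\Lambda_{ij}\le-cn^{-4}$ for $i\ne j$, with the following property. Suppose that the mean of $\xi$ over the drivers of source $(i,r)$ is $F+\epsilon g_{ir}$, where $g_{i1}+g_{i2}+g_{i3}=0$ for every $i$. Then, for every $\sigma$,
\begin{gather}
q_\sigma(\xi)=P+\eta\epsilon^2\sum_ig_{i\sigma_i}^2+\sum_{i,j}\Lambda_{ij}(F+\epsilon\theta g_{i\sigma_i})(F+\epsilon\theta g_{j\sigma_j}),\label{eq:q}\\
|(Y_\sigma\xi)_i+\zeta F|\le2\epsilon\max_{j,r}|g_{jr}|,\label{eq:Y}
\end{gather}
where $P$ depends on $\xi$ but not on $\sigma$. If all the source means vanish, the relaxed velocity for $\dot x=\xi$ is zero on the bus and the selectors, and is independent of $\sigma$ elsewhere.
\end{lemma}
\Proof
Apply (\ref{eq:par}) and (\ref{eq:ser}) along a source. Each level replaces the coefficient $\gamma$ by $2\gamma/(1+2\gamma)$. Thus a source with mean $s$, attached to a vertex of potential $v$, contributes $\gamma(v-s)^2$ plus a term that depends only on its own entries of $\xi$. The number $\gamma\in[c,1]$ is the same for all sources. This already proves the last assertion.

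Consider a selector with $\sigma_i=1$, source means $s_1,s_2,s_3$, and potential $v$ at its upper vertex. Put $\gamma'=2\gamma/(1+2\gamma)$ and $\gamma''=\gamma+\gamma'$. Eliminating the lower vertex leaves
$$\gamma(v-s_1)^2+\gamma'\Bigl(v-\frac{s_2+s_3}2\Bigr)^2+\frac\gamma2(s_2-s_3)^2 .$$
By (\ref{eq:par}), this equals
$$\gamma''(v-F-\epsilon\theta g_{i1})^2+\frac{9\gamma\gamma'}{4\gamma''}\epsilon^2g_{i1}^2+\frac\gamma2\epsilon^2\Bigl(2\sum_rg_{ir}^2-3g_{i1}^2\Bigr),\qquad\theta=\frac{2\gamma}{3+2\gamma}.$$
The other values of $\sigma_i$ are symmetric.

It remains to minimize over the potentials on the bus. Let $L$ be the matrix of the quadratic part in these potentials. The minimum gives (\ref{eq:q}), with $\Lambda_{ij}=\gamma''1_{i=j}-(\gamma'')^2(L^{-1})_{ij}$. The matrix $L$ is positive definite, its diagonal entries are at most 3, and its other nonzero entries are $-1$ on the edges of the bus. Hence $B=3I-L$ is nonnegative with spectral radius less than 3, and $L^{-1}=\sum_{l\ge0}3^{-l-1}B^l$. Two selectors are at most $2\log_2n$ edges apart, so $(L^{-1})_{ij}\ge n^{-4}/3$.

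To prove (\ref{eq:Y}), suppose first that $g=0$. All sources then have potential $F$, and the resistance between them and the root is at most $2+1/(n\gamma'')\le C$. Each selector carries the fraction $1/n$ of the current, and the fraction $\gamma'/\gamma''$ of this passes through its short edge. Thus $(Y_\sigma\xi)_i=-\zeta F$ with $\zeta\ge c/n$. By linearity and the maximum principle, a general $g$ changes each potential on the bus and the selectors by at most $\epsilon\max|g_{jr}|$.\qed

\subsection{Paths defined by colorings}

Let $\tau_1<\dots<\tau_K$ be equally spaced, with $\tau_1=1/4$ and $\tau_K=3/4$, and put
$$F(t)=\frac1K\sum_{k=1}^K\sgn(t-\tau_k).$$
For each edge $e$ of $G$ and each $r\in\{1,2,3\}$, reserve two adjacent intervals $(\tau_k,\tau_{k+1})$ and $(\tau_{k+1},\tau_{k+2})$, using no interval twice. Let $f_{er}$ be $1$ on the first, $-1$ on the second, and $0$ elsewhere. Define
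$$g_{ir}=\sum_{e\ni i}\pm(3f_{er}-f_{e1}-f_{e2}-f_{e3}),$$
with the plus sign if $i$ is the smaller end of $e$, and the minus sign otherwise.

These functions vanish outside $[1/4,3/4]$, and they satisfy $|g_{ir}|\le2$ and $\sum_rg_{ir}=0$. All integrals without limits below are over $[0,1]$. We have $\int g_{ir}=0$. We also have $\int Fg_{ir}=0$, because $\int Ff_{er}$ is the same for all $e$ and $r$. The integral $\int g_{ir}^2$ does not depend on $r$. Finally, for $i\ne j$,
\begin{equation}\label{eq:gram}
\int g_{ir}g_{jr'}=\frac{3-9\cdot1_{r=r'}}{K-1}\quad\text{if }ij\in G,\qquad\int g_{ir}g_{jr'}=0\quad\text{otherwise}.
\end{equation}

For $a=(i,r,k)$, put
$$\ell_a=1+\frac{\epsilon K}2\{g_{ir}(\tau_k+)-g_{ir}(\tau_k-)\},\qquad\xi^*_a(t)=\ell_a\sgn(t-\tau_k).$$
Then $|\ell_a-1|\le2\epsilon K\le1/2$. The jumps of $g_{ir}$ sum to zero, so the mean of $\xi^*(t)$ over source $(i,r)$ is $F(t)+\epsilon g_{ir}(t)$.

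The starting dendrogram $W$ is defined as follows. Give each vertex of the skeleton the height $N^2$ times the largest number of edges on a path from it down to a leaf. Set $z=0$. At each driver, insert a short edge of length $\ell_a\tau_k$ above the first and second leaves. Along a path of energy at most $CN$, each edge length changes by $O(\sqrt N)$. Such a path from $W$ therefore keeps all edges of the skeleton positive.

For a coloring $\sigma\in\{1,2,3\}^n$, let $\Gamma_\sigma$ be the path from $W$ that moves through cells of type $\sigma$ with the relaxed velocity for
$$x_a(t)=\ell_a|t-\tau_k|.$$
At time $\tau_k$, the short edge of driver $a$ vanishes, and it reappears above the first and third leaves. Put $E^*=\alpha\sum_a\ell_a^2$.

\begin{lemma}\label{lem:paths}
Each $\Gamma_\sigma$ is a path of dendrograms, and its end point $W'$ does not depend on $\sigma$. Its energy is
\begin{equation}\label{eq:energy}
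E(\sigma)=E^*+\delta^2\int q_\sigma(\xi^*)=E_0+\frac{18\delta^2\epsilon^2\theta^2}{K-1}\sum_{ij\in G,\ \sigma_i=\sigma_j}|\Lambda_{ij}|,
\end{equation}
where $E_0\le CN$ does not depend on $\sigma$.
\end{lemma}
\Proof
The first expression follows from Lemma \ref{lem:relax}, and it is at most $CN$. The second follows by integrating (\ref{eq:q}) and using (\ref{eq:gram}) and the identities before it.

By linearity, the total displacement of the vertices is the relaxed velocity for $\int\xi^*$. All source means of this vector vanish. Lemma \ref{lem:network} shows that $z(1)=0$ and that the end point is independent of $\sigma$.

It remains to check that $z\ge0$. By (\ref{eq:Y}), $z_i(t)=\delta\zeta\min(t,1-t)$ outside $[1/4,3/4]$. Inside this interval we have $-\int_0^tF\ge1/4$, and hence $z_i(t)/\delta\ge\zeta/4-4\epsilon>0$.\qed

\subsection{Lower bound for arbitrary paths}

An arbitrary path may retime the drivers, and it may close a selector and reopen it with another color. The next lemma shows that this gains almost nothing.

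\begin{lemma}\label{lem:sound}
$d_\omega(W,W')^2\ge\min_\sigma E(\sigma)-C\delta^{5/2}N$.
\end{lemma}
\Proof
Take a geodesic of constant speed, with energy $E\le\min_\sigma E(\sigma)\le E^*+C\delta^2N$. It consists of regular dendrograms. Choose a cell for each linear piece, and let $\sigma(t)$ be the type at time $t$. For a function $\xi:[0,1]\to\mathbb R^N$, put
$$J(\xi)^2=\int q_{\sigma(t)}(\xi)+\int|\dot z/\delta-Y_{\sigma(t)}\xi|^2 .$$

We first show that $\dot x$ is close to $\xi^*$. Driver $a=(i,r,k)$ has incompatible short edges in $W$ and $W'$, so $x_a(\tau)=0$ for some $\tau$. The continuous function $X(t)=\sgn(t-\tau)x_a(t)$ agrees with $\ell_a(t-\tau_k)$ at $t=0$ and $t=1$. Hence
$$e_a^2:=\int(\dot X-\ell_a)^2=\int\dot x_a^2-\ell_a^2 .$$
Comparing the two functions at $t=\tau$ gives $\ell_a|\tau-\tau_k|\le e_a$. Moreover,
$$\dot x_a-\xi_a^*=\sgn(t-\tau)(\dot X-\ell_a)+\ell_a\{\sgn(t-\tau)-\sgn(t-\tau_k)\},$$
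so that $\int(\dot x_a-\xi_a^*)^2\le2e_a^2+8\ell_ae_a$. Integrating (\ref{eq:relax}) yields
$$\alpha\sum_ae_a^2+\delta^2J(\dot x)^2\le E-E^*\le C\delta^2N .$$
Thus $J(\dot x)^2\le CN$ and, by the Cauchy--Schwarz inequality, $\int|\dot x-\xi^*|^2\le C\delta N$. By Lemma \ref{lem:relax}, $J$ is $\sqrt2$-Lipschitz in the $L^2$ norm. Therefore
\begin{equation}\label{eq:J}
J(\xi^*)^2\le(E-E^*)/\delta^2+C\sqrt\delta\,N .
\end{equation}

Next we show that no selector closes during $[1/4,3/4]$. Let $\xi^0_a(t)=\sgn(t-\tau_k)$. By (\ref{eq:q}), $q_\sigma(\xi^0(t))$ does not depend on $\sigma$. At every time,
$$|q_\sigma(\xi^*)-q_\sigma(\xi^0)|\le|\xi^*-\xi^0|\,(|\xi^*|+|\xi^0|)\le C\epsilon KN\le CN^{-3}.$$
Since $(E-E^*)/\delta^2\le\int q_\sigma(\xi^*)$ for any fixed $\sigma$, inequality (\ref{eq:J}) implies
$$\int|\dot z/\delta-Y_{\sigma(t)}\xi^*|^2\le CN^{-3}.$$
Together with (\ref{eq:Y}), $z(0)=0$ and $\zeta\ge c/N$, this gives
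$$z_i(t)/\delta\ge\zeta/4-4\epsilon-CN^{-3/2}>0\qquad(1/4\le t\le3/4).$$

Consequently $\sigma(t)$ equals a fixed coloring $\sigma$ on $[1/4,3/4]$. Outside this interval $g=0$, and by (\ref{eq:q}) the value of $q$ at $\xi^*$ is the same for all types. Hence $J(\xi^*)^2\ge\int q_\sigma(\xi^*)$, and (\ref{eq:J}) gives $E\ge E(\sigma)-C\delta^{5/2}N$.\qed

\noindent{\bf Proof of Theorem \ref{thm:hard}.}\quad
If $G$ is 3-colorable, Lemma \ref{lem:paths} gives $d_\omega(W,W')^2\le E_0$. Otherwise every coloring has a monochromatic edge, which contributes at least
$$c\delta^2\epsilon^2K^{-1}n^{-4}\ge c\delta^2N^{-14}$$
to (\ref{eq:energy}). The error in Lemma \ref{lem:sound} is at most $C\delta^2N^{-15}$. Since $\delta\ge cN^{-32}$ and $E_0\le CN$, we obtain
$$d_\omega(W,W')^2\ge E_0(1+cN^{-79}).$$

Choose a spare tree of polynomial size so that $p\ge N^{80/\kappa}$. An approximation within the factor $1+p^{-\kappa}$ then separates the two cases. The dendrograms $W,W'$ and the number $E_0$ are obtained by solving rational linear systems of polynomial size, so the reduction runs in polynomial time.\qed

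\section{Concluding remarks and discussions}

The uniqueness and the computability claimed in \cite{KO} hold when the leaf edges have weight zero, and they do not extend to positive weights. For any positive weight, geodesics fail to be unique from five leaves on. For any fixed positive rational weight, the distance has no fully polynomial approximation scheme unless P${}={}$NP.

Which distance should a permutation test use? The distances $d_0$ and $d^{\rm tree}_\omega$ are computable and give legitimate test statistics. The experiments in \cite{KO} used a tree-space algorithm, and we do not claim that their conclusions change. If the cost of deforming one dendrogram into another through dendrograms is the quantity of interest, then $\Delta$ measures it within a factor independent of $p$, while $d^{\rm tree}_\omega$ can be too small by a factor of order $\sqrt p$.

Two questions remain. We have not optimized the constants in Theorem \ref{thm:approx}, and we do not know whether every fixed factor greater than one can be achieved in polynomial time. Also, our reduction relies on the coupling between adjacent vertices in (\ref{eq:Q}). That coupling is absent in t-space, so the complexity of computing $d_{\rm t}$ exactly is not settled here.

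\end{document}
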